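# A Primal Convergence Proof for the Multiplier Method in Convex Optimal Control

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Outrata and Kříž for the inexact multiplier method is proved without duality theory. It concerns feasible convex control problems with state-space constraints whose cost is finite on the closed convex control set, with either that set bounded or the cost coercive on it. For a fixed penalty parameter and bounded multipliers, the controls are asymptotically minimizing and their weak cluster points are optimal. The proof tests each intermediate problem at one convex combination of two consecutive iterates. It needs summability of the errors instead of their square roots, and a short supplement shows that their convergence to zero suffices.

## INTRODUCTION

The multiplier method of Hestenes [5] and Powell [8] was extended to convex inequality constraints by Rockafellar [9], [10]. The corresponding penalty functionals for cone constraints in Hilbert space were studied by Wierzbicki and Kurcyusz [12]. Outrata and Kříž [7] used the method to remove the state-space constraints from a convex optimal control problem. Their main convergence result, Theorem 2.4 of [7], assumes that the multipliers are bounded and that the minimization errors satisfy $\sum\sqrt{\alpha_k}<\infty$. It asserts that the controls are asymptotically minimizing and that their weak cluster points are optimal.

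The proof in [7] takes place in the dual problem. It uses the representation of the dual objective as a Moreau envelope, its differentiability and local Lipschitz continuity, an error estimate for its gradient, and the absence of a duality gap. It returns to the controls through a lemma whose proof is referred to [9].

The other proofs known to us also analyse a dual objective or compare the iterates with an optimal multiplier. Rockafellar [11] identifies the method with the dual proximal point algorithm. Andrews, Carpentier and Taylor [1] carry this approach to Hilbert space problems without multipliers, and even without feasible points, under stronger decay conditions on the errors. Xu [13] allows summable errors and estimates averaged iterates in terms of optimal multipliers.

Closest to the present paper is the argument of Liu, Liu and Ma [6, Lemma 3.1 and Theorem 3.4], who sum an ascent inequality for the dual objective, with summable errors. They treat linear equality constraints in finite dimensions and assume that a multiplier exists. Their stopping test bounds a linearization gap, which for the same tolerance is more demanding than the test on values used in [7]. Related estimates for the test on values appear in Devolder, Glineur and Nesterov [2].

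We keep the familiar plan of summing an ascent inequality, but prove that inequality directly for the values which the method computes. Comparing an approximate minimizer with a convex combination is a standard device. Here we apply it to two consecutive iterates, with weights $2/3$ and $1/3$. No dual objective, proximal mapping, derivative, optimal multiplier or exact solution of an intermediate problem is then needed. The final passage to weak limits is the usual one, cf. [7, Lemma 2.3] and [3, Theorem 2 and Corollary 2], and is given in full.

We use three textbook facts about Hilbert spaces (cf. [4]):

- Every point has a unique nearest point in a nonempty closed convex set.
- Bounded sequences have weakly convergent subsequences.
- Closed convex sets are weakly closed, so convex lower semi-continuous (l.s.c.) functionals on them are weakly l.s.c.

Throughout, $(x)^D$ is the projection of $x$ onto $D$, $\varrho(x,D)$ is the distance from $x$ to $D$, and $\Theta$ is the zero vector. Multipliers are written $p$ instead of the $p^*$ of [7]. For a bounded sequence in a Hilbert space, the weak cluster points are exactly the weak limits of subsequences.

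## 1. PROBLEM FORMULATION

The control problem of [7] is the following.

**Basic problem (BP):**

$$S(u)=\varphi(x(T))+\int_0^T\psi(x(t),u(t))\,dt\to\inf$$

subj. to

$$\dot x=Ax+Bu\ \text{ a.e. on }[0,T],\qquad x(0)=x_0,\qquad u\in\omega\subset L_2[0,T,R^l],$$

$$q(x(t))\le\Theta\ \text{ on }[0,T],\qquad h(x(T))\le\Theta .$$

Here $A,B$ are constant matrices and $\varphi,\psi$ are proper, convex and l.s.c. The maps $q:R^n\to R^m$ and $h:R^n\to R^s$ have convex continuous coordinates, and $\omega$ is closed and convex. As in Sections 1 and 2 of [7], a feasible control exists, $S$ is finite on $\omega$, and either $\omega$ is bounded or $S$ is coercive on $\omega$.

We work with the **abstract problem**

$$S(u)\to\inf\quad\text{subj. to}\quad u\in\omega\subset U,\quad -G(u)\in D\subset H, \tag{1}$$

where $G:\omega\to H$, under these assumptions:

(i) $U,H$ are real Hilbert spaces, $\omega$ is closed and convex, $D$ is a closed convex cone, and $S:\omega\to R$ is convex and l.s.c.;

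(ii) the set $\Gamma=\{(u,z)\in\omega\times H\mid z-G(u)\in D\}$ is closed and convex;

(iii) problem (1) has a feasible point;

(iv) either $\omega$ is bounded, or $S(u)\to\infty$ as $\|u\|\to\infty$, $u\in\omega$.

A control $u$ is feasible exactly when $(u,\Theta)\in\Gamma$. We denote the infimum in (1) by $\mu$. By (iii), $\mu<\infty$.

To write BP in this form, take $U=L_2[0,T,R^l]$ and $H=L_2[0,T,R^m]\times R^s$. Let $D$ be the cone of nonnegative elements, and put
$$G(u)=\big(q(x(\cdot)),\,h(x(T))\big),$$
where $x$ is the trajectory of $u$. Since $q(x(\cdot))$ is continuous, it is nonpositive almost everywhere only if it is so everywhere. Hence the feasible sets agree.

The map $u\mapsto x$ is affine and continuous into $C[0,T,R^n]$. Thus $G$ is continuous, and convex in each coordinate and at each time, which gives (ii). The functional $S$ is convex. Its lower semi-continuity follows from Fatou's lemma along a.e. convergent subsequences, after subtracting an affine minorant from $\psi$. The remaining requirements are among the hypotheses of BP.

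## 2. CONVERGENCE OF THE MULTIPLIER ITERATIONS

Fix $r>0$. For $u\in\omega$ and $p\in H$ put

$$z(u,p)=G(u)+\Big(\frac p{2r}-G(u)\Big)^D,\qquad L_r(u,p)=S(u)-\langle p,z(u,p)\rangle+r\|z(u,p)\|^2 .$$

This is the augmented Lagrangian (11) of [7]. The vector $z(u,p)$ is the point of $G(u)+D$ nearest to $p/(2r)$. Completing the square therefore gives

$$L_r(u,p)=\min_{z:\,(u,z)\in\Gamma}\big[S(u)-\langle p,z\rangle+r\|z\|^2\big]. \tag{2}$$

The scheme (18, 19) of [7] starts from any $p_0\in H$ and uses tolerances $\alpha_k\ge0$.

*k-th step:*

1) Choose $u_k\in\omega$ with
$$L_r(u_k,p_k)\le\inf_{u\in\omega}L_r(u,p_k)+\alpha_k. \tag{3}$$

2) With $z_k=z(u_k,p_k)$, put
$$p_{k+1}=p_k-2rz_k. \tag{4}$$

The next theorem contains Theorem 2.4 of [7], because $\sum\sqrt{\alpha_k}<\infty$ implies $\sum\alpha_k<\infty$.

**Theorem 2.1.** Assume (i)–(iv). Let $\{u_k\}$, $\{p_k\}$ satisfy (3, 4) with $\sum\alpha_k<\infty$, and let $\{p_k\}$ be bounded. Then $\{u_k\}$ is asymptotically minimizing, that is,

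$$u_k\in\omega,\qquad \varrho(-G(u_k),D)\to0,\qquad S(u_k)\to\mu. \tag{5}$$

Moreover, $\{u_k\}$ is bounded, so it has weak cluster points, and each of them solves (1).

We prepare the proof with two lemmas, both under (i)–(iv) and (3, 4). Write $V_k=L_r(u_k,p_k)$. Then $(u_k,z_k)\in\Gamma$, and by (2), (3) every $(u,z)\in\Gamma$ satisfies

$$V_k=S(u_k)-\langle p_k,z_k\rangle+r\|z_k\|^2\le S(u)-\langle p_k,z\rangle+r\|z\|^2+\alpha_k. \tag{6}$$

Taking $z=\Theta$ and the infimum over feasible $u$, we get

$$V_k\le\mu+\alpha_k. \tag{7}$$

In particular, $\mu$ is finite.

**Lemma 2.1.** For every $k$,

$$\frac r2\|z_{k+1}\|^2\le V_{k+1}-V_k+3\alpha_k. \tag{8}$$

*Proof.* Put $a=z_k$ and $b=z_{k+1}$. Insert the point $\frac23(u_k,a)+\frac13(u_{k+1},b)\in\Gamma$ into (6), use the convexity of $S$, and multiply by 3:

$$3V_k-3\alpha_k\le2\big[S(u_k)-\langle p_k,a\rangle\big]+\big[S(u_{k+1})-\langle p_k,b\rangle\big]+\frac r3\|2a+b\|^2 .$$

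The first bracket equals $V_k-r\|a\|^2$. Since $p_k=p_{k+1}+2ra$, the second equals $V_{k+1}-r\|b\|^2-2r\langle a,b\rangle$. Hence

$$
\begin{aligned}
V_{k+1}-V_k+3\alpha_k&\ge r\Big(2\|a\|^2+2\langle a,b\rangle+\|b\|^2-\frac13\|2a+b\|^2\Big)\\
&=\frac r2\|b\|^2+\frac r6\|2a+b\|^2. \qquad\square
\end{aligned}
$$

**Lemma 2.2.** Let $\{p_k\}$ be bounded and $\alpha_k\to0$. Suppose that $z_k\to\Theta$ along an infinite set $K$ of indices. Then, along $K$, the conclusions of Theorem 2.1 hold and $V_k\to\mu$.

*Proof.* All indices are taken in $K$. Since $z_k-G(u_k)\in D$, we have $\varrho(-G(u_k),D)\le\|z_k\|\to0$. Also
$$V_k-S(u_k)=-\langle p_k,z_k\rangle+r\|z_k\|^2\to0 .$$
Thus (7) gives $\limsup S(u_k)\le\mu$, and $\{u_k\}$ is bounded by (iv).

Let a subsequence $\{u_{k'}\}$ converge weakly to $\hat u$. As $\Gamma$ is weakly closed, $(\hat u,\Theta)\in\Gamma$, so $\hat u$ is feasible. Therefore
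$$\mu\le S(\hat u)\le\liminf S(u_{k'})\le\limsup S(u_{k'})\le\mu .$$
Hence $\hat u$ solves (1) and $S(u_{k'})\to\mu$. Every subsequence of $\{u_k\}$ contains a weakly convergent one, so $S(u_k)\to\mu$, and then $V_k\to\mu$. $\square$

*Proof of Theorem 2.1.* Summing (8) and using (7), we obtain for all $N$
$$\frac r2\sum_{k=1}^N\|z_k\|^2\le\mu-V_0+3\sum_{k=0}^\infty\alpha_k<\infty .$$
Thus $z_k\to\Theta$, and Lemma 2.2 applies to the whole sequence. $\square$

*Remark.* The unequal weights in Lemma 2.1 matter. With the midpoint, the same calculation bounds only $\|z_k+z_{k+1}\|^2$, which does not exclude residuals of alternating sign.

For BP, the second relation in (5) says that the positive part of $q(x_k(\cdot))$ tends to zero in $L_2$ and that of $h(x_k(T))$ tends to zero in $R^s$. Here $x_k$ is the trajectory of $u_k$, $k\ge1$.

## 3. NONSUMMABLE ERRORS IN THE INTERMEDIATE PROBLEMS

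This section is not needed for the theorem of [7]. It shows that the same two lemmas allow errors which tend to zero arbitrarily slowly.

**Theorem 3.1.** Assume (i)–(iv). Let $\{u_k\}$, $\{p_k\}$ satisfy (3, 4) with $\alpha_k\to0$, and let $\{p_k\}$ be bounded. Then all conclusions of Theorem 2.1 hold.

*Proof.* Fix $\varepsilon>0$. There are $\delta>0$ and $k_0$ such that
$$k\ge k_0,\quad V_k\le\mu-\varepsilon\quad\Longrightarrow\quad\|z_k\|\ge\delta .$$
Otherwise some subsequence would satisfy both $z_k\to\Theta$ and $V_k\le\mu-\varepsilon$, contrary to Lemma 2.2.

Put $c=r\delta^2/4$, and enlarge $k_0$ so that $3\alpha_k\le c$ for $k\ge k_0$. By (8),
$$k\ge k_0,\quad V_{k+1}\le\mu-\varepsilon\quad\Longrightarrow\quad V_k\le V_{k+1}-c .$$
If $N>k_0$ and $V_N\le\mu-\varepsilon$, backward induction gives $V_{k_0}\le\mu-\varepsilon-(N-k_0)c$. This is possible for only finitely many $N$.

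Since $\varepsilon$ was arbitrary, $\liminf V_k\ge\mu$, and (7) yields $V_k\to\mu$. Now (8) gives $z_k\to\Theta$, and Lemma 2.2 completes the proof. $\square$

*Remark.* The dual statement on which the proof in [7] rests now follows as a consequence. Let $g_r(p)=\inf_{u\in\omega}L_r(u,p)$. By (2), $g_r\le\mu$ on $H$, and by (3), $g_r(p_k)\ge V_k-\alpha_k$. Under the hypotheses of Theorem 3.1 we thus have $g_r(p_k)\to\mu=\sup g_r$. Passing to the limit in (6) shows further that $g_r(\hat p)=\mu$ for every weak cluster point $\hat p$ of $\{p_k\}$.

## 4. CONCLUSION

The convergence theorem of [7] follows from two substitutions into the stopping test (6) and a weak compactness argument. A feasible control bounds the values $V_k$ from above. A weighted mean of consecutive iterates shows that, up to the error, these values increase by at least a fixed multiple of the squared residual.

Boundedness of the multipliers remains a hypothesis, as in [7]. By the last remark it implies that the dual problem has a solution in $H$, which is a real restriction for pointwise state-space constraints. In Theorem 2.1 it is used only to obtain $\langle p_k,z_k\rangle\to0$. With summable errors, the asymptotic feasibility of the controls holds without it.
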